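\documentclass[onecolumn]{autart}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\begin{frontmatter}

\title{Smaller convex hull representations for constrained zonotopes, with the exact worst-case size for zonotopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how many generators and equality constraints are needed to represent the convex hull of $N\geq 2$ constrained zonotopes exactly. For two sets with $P$ generators in total, the identity of Raghuraman and Koeln uses $3P+1$ generators and adds $2P$ constraints, while disjunctive formulations use about $2P$ generators and add about $P$ constraints. A family of closed-form identities is presented here. One member uses $2P$ generators and adds at most $P/2$ constraints, and other members remove more constraints at the price of more generators. For zonotope operands, in the worst case over all dimensions, this family is proven to attain every optimal pair of generator and constraint counts. The same holds for constrained operands under explicit bounds on their numbers of constraints and on the generator budget. These bounds allow a small constant fraction of constraints per generator.
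\end{abstract}

\end{frontmatter}

\section{Introduction}

Convex hulls appear in set-based control whenever several possible behaviors have to be enclosed in one convex set. Examples include state estimation for uncertain linear systems \cite{Silvestre2023} and the verification of systems with neural network controllers \cite{ZhangXu2022,ZhangXu2026}. \emph{Constrained zonotopes} \cite{Scott2016} are a common choice for these computations. The size of their representation (CG-Rep) is described by two numbers, the number of generators $n_g$ and the number of equality constraints $n_c$. These are the numbers of variables and equations in the linear programs that are later solved over the set.

Consider $N$ operands, where operand $i$ has $p_i\geq1$ generators and $m_i\geq0$ constraints, and let $P=\sum_i p_i$ and $M=\sum_i m_i$. For $N=2$, the convex hull theorem of Raghuraman and Koeln \cite[Section 6]{Raghuraman2022} gives an exact CG-Rep with
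\begin{equation*}
(n_g,n_c)=(3P+1,\;M+2P).
\end{equation*}
A smaller one results from writing the disjunctive formulation of Balas \cite{Balas1985} with factors in $[0,1]$ and slack variables, as in the sharp union of hybrid zonotopes \cite{Glunt2025,Robbins2026}. Its size is $(2P+N,\,M+P+1)$, or $(2P+1,\,M+P)$ for $N=2$ after one weight is eliminated. The hull identity in \cite{Silvestre2023} needs only $P+1$ variables, but these no longer range over a hypercube, so it is not a CG-Rep. The condensed union in \cite{Robbins2026} has $P+2N$ factors, but its relaxation can be larger than the convex hull.

The closest lower bounds come from the theory of extended formulations \cite{Yannakakis1991}. The least number of inequalities in such a formulation is known for hypercubes \cite{Fiorini2013} and hypersimplices \cite{Grande2018}. In \cite{Conforti2020}, polynomial-size formulations of the hull of two polytopes are shown to need, in the worst case, a number of additional variables linear in the dimension. These results do not determine the size of a CG-Rep. Each generator supplies two inequalities, and generators can be exchanged for constraints. For instance, listing the vertices represents any polytope with a single constraint.

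The aim of this paper is to determine that exchange exactly for the convex hull operation. For integers $1\leq k\leq p$, write $p=sk+r$ with $0\leq r<k$ and define
\begin{equation}\label{F_def}
F(p,k)=(k-r)2^s+r2^{s+1}.
\end{equation}
The contributions are as follows.
\begin{enumerate}
\item[i)] For non-empty operands and any integers $1\leq k_i\leq p_i$, the hull has a closed-form CG-Rep with
\begin{equation}\label{sizes}
n_g=\sum_{i=1}^N F(p_i,k_i),\qquad n_c=M+\sum_{i=1}^N k_i-N+1 .
\end{equation}
The choice $k_i=\lceil p_i/2\rceil$ gives $n_g=2P$ and $n_c\leq M+P/2$.
\item[ii)] For every $N\geq2$ and all $p_i$, there are zonotopes in $\mathbb{R}^{P+N}$ such that every CG-Rep of their hull is at least as large, in both counts, as one of the pairs \eqref{sizes}.
\item[iii)] The same lower bound, including the term $M$, holds for suitable constrained operands when the ratios $m_i/p_i$ and the excess $n_g-2P$ satisfy the explicit bounds \eqref{cond_m} and \eqref{cond_g}. In particular, if $m_i\leq2^{-15}p_i$ for all $i$, then $k_i=\lceil p_i/2\rceil$ gives the least worst-case number of generators and, for that number of generators, the least worst-case number of constraints.
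\end{enumerate}
The lower bounds apply to all CG-Reps, however they are computed. They concern the worst case over all dimensions, and optimality in a fixed dimension is not claimed.

Section~\ref{Sec_Notation} fixes notation and collects the tools used later. The convex hull identities are derived in Section~\ref{Sec_Hull} and the lower bounds in Section~\ref{Sec_Lower}. Section~\ref{Sec_Tradeoff} combines the two and compares the resulting sizes with earlier ones. Section~\ref{Sec_Conclusions} lists the cases that remain open.

\section{Notation and Preliminaries}\label{Sec_Notation}

Let $[p]=\{1,\dots,p\}$, $B_\infty=\{\boldsymbol{\xi}\mid\|\boldsymbol{\xi}\|_\infty\leq1\}$, and $B_\infty(\mathbf{A},\mathbf{b})=\{\boldsymbol{\xi}\in B_\infty\mid\mathbf{A}\boldsymbol{\xi}=\mathbf{b}\}$. For $\mathbf{G}\in\mathbb{R}^{n\times n_g}$ and $\mathbf{A}\in\mathbb{R}^{n_c\times n_g}$, the CG-Rep $\{\mathbf{G},\mathbf{c},\mathbf{A},\mathbf{b}\}$ denotes the set $\{\mathbf{G}\boldsymbol{\xi}+\mathbf{c}\mid\boldsymbol{\xi}\in B_\infty(\mathbf{A},\mathbf{b})\}$. Zonotopes correspond to $n_c=0$. The convex hull of a set $X$ is $CH(X)$, the $i^{th}$ unit vector is $\mathbf{e}_i$, and $\mathbf{1}$ is a vector of ones. Throughout, $N\geq2$ and $p_i\geq1$.

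Since $d+1\leq2^d$ for every integer $d$, all integers $s$ and $t$ satisfy
\begin{equation}\label{basic}
\max\{t-s+1,0\}\leq2^{t-s},
\end{equation}
with equality for $t\in\{s,s+1\}$.

\begin{lem}\label{Lem_F}
For $1\leq k\leq p$ and every integer $s\geq1$,
\begin{equation}\label{F_max}
F(p,k)\geq2^s\big(p-(s-1)k\big),
\end{equation}
with equality for $s=\lfloor p/k\rfloor$. The function $F$ is non-increasing in $k$, and $F(p,k)\geq2p$ with equality if and only if $k\geq p/2$.
\end{lem}
\begin{pf}
By \eqref{F_def}, $F(p,k)=\sum_{j=1}^k2^{t_j}$, where $\sum_jt_j=p$ and each $t_j$ is $\lfloor p/k\rfloor$ or $\lfloor p/k\rfloor+1$. Summing \eqref{basic} over $j$ gives \eqref{F_max} and its equality case. Thus $F$ is a maximum of functions that are non-increasing in $k$. The values $s=1$ and $s=2$ give $F\geq2p$ and $F\geq4(p-k)$, so $F>2p$ if $k<p/2$. If $k\geq p/2$, then every $t_j$ is $1$ or $2$, so $2^{t_j}=2t_j$ and $F=2p$. \hfill\qed
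\end{pf}

Two results from graph theory are needed, and only for operands with $m_i\geq1$.

\begin{lem}\emph{\cite{Dirac1952}}\label{Lem_Dirac}
A simple graph with $\nu\geq3$ vertices and minimum degree at least $\nu/2$ has a Hamiltonian cycle. In particular, it has a perfect matching if $\nu$ is even.
\end{lem}

\begin{lem}\emph{\cite{Haxell2001}}\label{Lem_Haxell}
Let a graph have maximum degree at most $d$, where $d\geq1$. If its vertices are partitioned into parts of size at least $2d$, then some independent set contains one vertex from each part.
\end{lem}

\section{Convex Hulls}\label{Sec_Hull}

This section constructs the representations of size \eqref{sizes}. The construction combines two known ideas. Each operand is scaled by a weight, as in \cite{Balas1985}. Its factors are then divided into blocks, and each block is described by weights on the vertices of a small hypercube, which correspond to the bound-factor products of \cite{Sherali1994}. A block of $t$ factors costs $2^t$ generators and one constraint. A block of two factors therefore costs the same number of generators as two single factors, and half as many constraints.

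Partition $[p_i]$ into $k_i$ blocks whose sizes differ by at most one. Let $\mathbf{V}_i\in\mathbb{R}^{p_i\times F(p_i,k_i)}$ have one column for each block $B$ and each $\boldsymbol{\sigma}\in\{-1,1\}^B$, equal to $\boldsymbol{\sigma}$ on $B$ and to zero elsewhere. Let $\mathbf{d}_{i,j}$ be the indicator vector of the columns that belong to the $j^{th}$ block. Let $\mathbf{D}_i$ have the $k_i-1$ rows $(\mathbf{d}_{i,j}-\mathbf{d}_{i,1})^T$, $j=2,\dots,k_i$.

\begin{thm}\label{Thm_Hull}
Let $Z_i=\{\mathbf{G}_i,\mathbf{c}_i,\mathbf{A}_i,\mathbf{b}_i\}\subset\mathbb{R}^n$, $i\in[N]$, be non-empty with $p_i$ generators and $m_i$ constraints, and let $k_i\in[p_i]$. Then $CH(Z_1\cup\dots\cup Z_N)$ equals
\begin{equation}\label{Zh}
Z_h=\left\{\tfrac12\hat{\mathbf{G}},\;\tfrac12\hat{\mathbf{G}}\mathbf{1},\;\hat{\mathbf{A}},\;2\hat{\mathbf{b}}-\hat{\mathbf{A}}\mathbf{1}\right\},
\end{equation}
where
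\begin{gather*}
\hat{\mathbf{G}}_i=\mathbf{G}_i\mathbf{V}_i+\mathbf{c}_i\mathbf{d}_{i,1}^T,\qquad
\hat{\mathbf{A}}_i=\begin{bmatrix}\mathbf{A}_i\mathbf{V}_i-\mathbf{b}_i\mathbf{d}_{i,1}^T\\ \mathbf{D}_i\end{bmatrix},\\
\hat{\mathbf{G}}=\begin{bmatrix}\hat{\mathbf{G}}_1&\cdots&\hat{\mathbf{G}}_N\end{bmatrix},\qquad
\hat{\mathbf{A}}=\begin{bmatrix}\hat{\mathbf{A}}_1&&\mathbf{0}\\&\ddots&\\ \mathbf{0}&&\hat{\mathbf{A}}_N\\ \mathbf{d}_{1,1}^T&\cdots&\mathbf{d}_{N,1}^T\end{bmatrix},\qquad
\hat{\mathbf{b}}=\begin{bmatrix}\mathbf{0}\\1\end{bmatrix}.
\end{gather*}
The size of this CG-Rep is given by \eqref{sizes}.
\end{thm}
\begin{pf}
The substitution $\mathbf{u}=\frac12(\boldsymbol{\xi}+\mathbf{1})$ shows that $Z_h=\{\hat{\mathbf{G}}\mathbf{u}\mid\mathbf{0}\leq\mathbf{u}\leq\mathbf{1},\,\hat{\mathbf{A}}\mathbf{u}=\hat{\mathbf{b}}\}$.

Take such a vector $\mathbf{u}=(\mathbf{u}_1,\dots,\mathbf{u}_N)$ and set $\lambda_i=\mathbf{d}_{i,1}^T\mathbf{u}_i\geq0$. The last constraint gives $\sum_i\lambda_i=1$. Since $\mathbf{D}_i\mathbf{u}_i=\mathbf{0}$, the entries of $\mathbf{u}_i$ in every block sum to $\lambda_i$. If $\lambda_i=0$, then $\mathbf{u}_i=\mathbf{0}$. Otherwise, let $\boldsymbol{\xi}_i=\mathbf{V}_i\mathbf{u}_i/\lambda_i$. On each block this is a convex combination of sign vectors, so $\|\boldsymbol{\xi}_i\|_\infty\leq1$, and the first rows of $\hat{\mathbf{A}}_i$ give $\mathbf{A}_i\boldsymbol{\xi}_i=\mathbf{b}_i$. Hence
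\begin{equation*}
\hat{\mathbf{G}}\mathbf{u}=\sum_{i:\lambda_i>0}\lambda_i(\mathbf{G}_i\boldsymbol{\xi}_i+\mathbf{c}_i)\in CH(Z_1\cup\dots\cup Z_N).
\end{equation*}

Conversely, the $Z_i$ are convex and non-empty, so every point of the hull has the form $\mathbf{x}=\sum_i\lambda_i(\mathbf{G}_i\boldsymbol{\xi}_i+\mathbf{c}_i)$ with $\lambda_i\geq0$, $\sum_i\lambda_i=1$, and $\boldsymbol{\xi}_i\in B_\infty(\mathbf{A}_i,\mathbf{b}_i)$. Define the entry of $\mathbf{u}_i$ for the column $(B,\boldsymbol{\sigma})$ as
\begin{equation*}
\lambda_i\prod_{l\in B}\frac{1+\sigma_l\xi_{i,l}}{2}\in[0,1].
\end{equation*}
The entries in each block sum to $\lambda_i$, and $\mathbf{V}_i\mathbf{u}_i=\lambda_i\boldsymbol{\xi}_i$. Therefore $\hat{\mathbf{A}}\mathbf{u}=\hat{\mathbf{b}}$ and $\hat{\mathbf{G}}\mathbf{u}=\mathbf{x}$.

Finally, $\hat{\mathbf{A}}$ has $\sum_iF(p_i,k_i)$ columns and $1+\sum_i(m_i+k_i-1)$ rows. \hfill\qed
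\end{pf}

\begin{exmp}
For $p_i=3$ and the blocks $\{1,2\}$ and $\{3\}$,
\begin{equation*}
\mathbf{V}_i=\begin{bmatrix}1&1&-1&-1&0&0\\1&-1&1&-1&0&0\\0&0&0&0&1&-1\end{bmatrix},\qquad
\begin{aligned}
\mathbf{d}_{i,1}^T&=\begin{bmatrix}1&1&1&1&0&0\end{bmatrix},\\
\mathbf{D}_i&=\begin{bmatrix}-1&-1&-1&-1&1&1\end{bmatrix}.
\end{aligned}
\end{equation*}
The hull of two zonotopes with three generators each is thus represented with $12$ generators and $3$ constraints. The example of this size in \cite{Raghuraman2022} has $19$ generators and $12$ constraints.
\end{exmp}

\section{Lower Bounds}\label{Sec_Lower}

This section exhibits operands for which the sizes \eqref{sizes} cannot be improved. Fix an integer $S\geq2$, let $q=2^{S+11}S^2$, and assume that
\begin{equation}\label{cond_m}
q\,m_i\leq p_i,\quad\forall i\in[N].
\end{equation}
For each $i$, choose $m_i$ disjoint subsets of $[p_i]$ of size $q$, called \emph{classes}, and define
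\begin{equation*}
K_i=\Big\{\mathbf{x}\in[-1,1]^{p_i}\;\Big|\;\sum_{l\in C}x_l=0\text{ for every class }C\Big\},\qquad
\mathcal{V}_i=K_i\cap\{-1,1\}^{p_i}.
\end{equation*}
The set $\mathcal{V}_i=-\mathcal{V}_i$ is non-empty because $q$ is even. If $m_i=0$, then $K_i$ is the hypercube and $S$ plays no role. Points of $\mathbb{R}^{P+N}$ are written as $\mathbf{z}=(\mathbf{x}_1,\dots,\mathbf{x}_N,\boldsymbol{\lambda})$, and the operands are
\begin{equation}\label{witness}
Z_i^*=\{\mathbf{z}\mid\mathbf{x}_i\in K_i,\;\mathbf{x}_{i'}=\mathbf{0}\text{ for }i'\neq i,\;\boldsymbol{\lambda}=\mathbf{e}_i\}.
\end{equation}
The set $Z_i^*$ has a CG-Rep with $p_i$ generators and $m_i$ linearly independent constraints. The hull of these sets is their join
\begin{equation*}
J=\{\mathbf{z}\mid\boldsymbol{\lambda}\geq\mathbf{0},\;\mathbf{1}^T\boldsymbol{\lambda}=1,\;\mathbf{x}_i\in\lambda_iK_i,\ \forall i\in[N]\}.
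\end{equation*}

\begin{thm}\label{Thm_Lower}
Assume \eqref{cond_m}, and let $J$ have a CG-Rep with $n_g$ generators and $n_c$ constraints. Then $n_g\geq2P$. If also
\begin{equation}\label{cond_g}
n_g-2P\leq\left(\frac{2^S}{S}-2\right)p_i\quad\text{for every $i$ with }m_i\geq1,
\end{equation}
then there are $k_i\in[p_i]$ such that
\begin{equation}\label{lower}
n_g\geq\sum_{i=1}^NF(p_i,k_i),\qquad n_c\geq M+\sum_{i=1}^Nk_i-N+1.
\end{equation}
For zonotope operands, conditions \eqref{cond_m} and \eqref{cond_g} hold automatically.
\end{thm}

The proof has three parts. First, the generators of the representation are divided among the operands. Next, $n_c$ is shown to limit the number of generators needed to describe a vertex. Finally, an average over vertices turns this limit into a bound on $n_g$.

\subsection{Assignment of Generators to Operands}

A \emph{literal} of operand $i$ is a pair $a=(l,\sigma)\in[p_i]\times\{-1,1\}$, and $l$ is its \emph{index}. It is \emph{true} at $\mathbf{v}\in\mathcal{V}_i$ if $v_l=\sigma$ and \emph{false} otherwise. Its \emph{slack} is
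\begin{equation*}
y_{i,a}(\mathbf{z})=\lambda_i+\sigma x_{i,l}.
\end{equation*}
This function is non-negative on $J$ and vanishes on $Z_{i'}^*$ for $i'\neq i$. If $\mathbf{x}_i=\lambda_i\mathbf{v}$, the slack equals $2\lambda_i$ for literals true at $\mathbf{v}$ and zero for literals false at $\mathbf{v}$.

Among all CG-Reps of $J$ with at most $n_c$ constraints, fix one, $\{\mathbf{G},\mathbf{c},\mathbf{A},\mathbf{b}\}$, with the fewest generators. It has at most $n_g$ generators. Let $Q=B_\infty(\mathbf{A},\mathbf{b})$ and $\mathbf{z}(\boldsymbol{\xi})=\mathbf{G}\boldsymbol{\xi}+\mathbf{c}$. The next lemma starts from the slack factorization of \cite{Yannakakis1991} and shows that at most one of the two bounds on each factor can take part in it.

\begin{lem}\label{Lem_Assign}
After changing the signs of some factors $\xi_j$, there are disjoint sets $I_1,\dots,I_N$ of generators and coefficients $\alpha_{a,j}\geq0$ such that every literal $a$ of operand $i$ satisfies
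\begin{equation}\label{factor}
y_{i,a}(\mathbf{z}(\boldsymbol{\xi}))=\sum_{j\in I_i}\alpha_{a,j}(1+\xi_j),\quad\forall\boldsymbol{\xi}\in Q.
\end{equation}
\end{lem}
\begin{pf}
Call $1+\xi_j$ and $1-\xi_j$ the two \emph{sides} of generator $j$. The affine function $y_{i,a}(\mathbf{z}(\boldsymbol{\xi}))$ has minimum zero over $Q$. By linear programming duality, it agrees on $Q$ with a non-negative combination of sides. Fix one such combination for each pair $(i,a)$. Operand $i$ is said to \emph{use} a side if that side has a positive coefficient for one of its literals.

Let $Q_i\subseteq Q$ be the preimage of $Z_i^*$, which is non-empty. A side used by operand $i$ vanishes on $Q_{i'}$ for all $i'\neq i$, because the slacks of operand $i$ vanish there and all sides are non-negative.

A side used by two operands would therefore vanish on every $Q_i$. Fixing its factor at the corresponding bound would give a convex subset of $J$ that contains every $Z_i^*$, and hence equals $J$. This would remove a generator without adding a constraint, contrary to minimality.

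Suppose that the two sides of one generator are used by operands $i$ and $i'$. If $i=i'$, both sides vanish on the preimage of any other operand, although their sum is $2$. If $i\neq i'$, the side used by $i'$ vanishes on $Q_i$, so the side used by $i$ equals $2$ there. Some $y_{i,a}$ is then positive on all of $Z_i^*$. This is impossible, since $a$ is false at $\mathbf{v}$ or at $-\mathbf{v}$ for any $\mathbf{v}\in\mathcal{V}_i$.

Thus each generator has at most one used side, which can be taken to be $1+\xi_j$, and only one operand uses it. Let $I_i$ contain the generators with a side used by operand $i$. \hfill\qed
\end{pf}

\subsection{Number of Constraints}

For $j\in I_i$, the \emph{term} of generator $j$ is the set of literals $T_j=\{a\mid\alpha_{a,j}>0\}$. Terms of different generators are counted separately. A term is true at $\mathbf{v}$ if all of its literals are true at $\mathbf{v}$.

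\begin{defn}
Let $\mathbf{v}\in\mathcal{V}_i$. The \emph{cover number} $\gamma_i(\mathbf{v})$ is the least number of terms of operand $i$ that are true at $\mathbf{v}$ and together contain all $p_i$ literals true at $\mathbf{v}$. It is infinite if there are no such terms.
\end{defn}

\begin{defn}
A \emph{swap set} of order $r\geq0$ for $\mathbf{v}\in\mathcal{V}_i$ is a set $R\subseteq[p_i]$ formed by choosing $r$ different classes and, in each of them, two indices at which $\mathbf{v}$ has opposite signs. It is \emph{separated} if every term of operand $i$ whose false literals at $\mathbf{v}$ all have their indices in $R$ has at most one false literal at $\mathbf{v}$.
\end{defn}

The empty swap set is always separated, and it is the only swap set when $m_i=0$. Let $\kappa_i\geq1$ be the maximum of $\gamma_i(\mathbf{v})+r$ over all $\mathbf{v}\in\mathcal{V}_i$ and all separated swap sets for $\mathbf{v}$, where $r$ is the order of the swap set.

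\begin{lem}\label{Lem_Constraints}
The numbers $\kappa_i$ are finite and satisfy $\sum_{i=1}^N\kappa_i\leq n_c+N-1$.
\end{lem}
\begin{pf}
For each $i$, take $\mathbf{v}_i\in\mathcal{V}_i$ and a separated swap set $R_i$ of order $r_i$. Call a literal of operand $i$ \emph{excluded} if it is false at $\mathbf{v}_i$ and its index is outside $R_i$. Let $\Phi$ be the face of $J$ on which the slacks of all excluded literals vanish. This face is the join of the sets
\begin{equation*}
\{\mathbf{x}\in K_i\mid x_l=v_{i,l},\ \forall l\notin R_i\}.
\end{equation*}
In the $i^{th}$ set, the two coordinates of each pair in $R_i$ are opposite and otherwise range freely over $[-1,1]$. That set has dimension $r_i$, so $\Phi$ has dimension $D=\sum_ir_i+N-1$. By \eqref{factor}, the preimage of $\Phi$ is
\begin{equation}\label{Qprime}
Q'=\{\boldsymbol{\xi}\in Q\mid\xi_j=-1\text{ whenever $T_j$ contains an excluded literal}\}.
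\end{equation}

A point of $\Phi$ is determined by $D$ affine coordinates. Its preimage is therefore the intersection of a face of $B_\infty$ with at most $n_c+D$ affine equations. An extreme point of this preimage has at most $n_c+D$ entries in $(-1,1)$. Hence $\Phi$ is covered by the finitely many polytopes $\mathbf{z}(Q'\cap\Psi)$, where $\Psi$ ranges over the faces of $B_\infty$ with at most $n_c+D$ free coordinates. Those polytopes that have dimension $D$ already cover $\Phi$, because their union is closed and dense in $\Phi$.

For $0<\theta<1/(N-1)$, let $\mathbf{z}_\theta\in\Phi$ be the point with
\begin{equation*}
\boldsymbol{\lambda}=(\theta,\dots,\theta,1-(N-1)\theta),\qquad\mathbf{x}_i=\lambda_i\mathbf{v}_i,\ \forall i\in[N].
\end{equation*}
There are infinitely many such points. Thus there is a face $\Psi$, whose set $\Lambda$ of free coordinates satisfies $|\Lambda|\leq n_c+D$, such that $\mathbf{z}(Q'\cap\Psi)$ has dimension $D$ and contains $\mathbf{z}_\theta$ and $\mathbf{z}_{\theta'}$ for some $\theta\neq\theta'$. Choose preimages $\boldsymbol{\xi},\boldsymbol{\xi}'\in Q'\cap\Psi$ of these two points. Two kinds of generators are now found in $\Lambda\cap I_i$.

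First, let $a$ be true at $\mathbf{v}_i$. Its slack $2\lambda_i$ takes different values at $\mathbf{z}_\theta$ and $\mathbf{z}_{\theta'}$. By \eqref{factor}, some $j\in I_i$ has $a\in T_j$ and $\xi_j\neq\xi_j'$. Then $j\in\Lambda$, and at least one of $1+\xi_j$ and $1+\xi_j'$ is positive. At the corresponding point every literal of $T_j$ has positive slack, so $T_j$ is true at $\mathbf{v}_i$. As this holds for every such $a$, the set $\Lambda\cap I_i$ contains at least $\gamma_i(\mathbf{v}_i)$ generators whose terms are true at $\mathbf{v}_i$.

Second, let $a$ be one of the $2r_i$ literals that are false at $\mathbf{v}_i$ and have their index in $R_i$. Its slack is not constant on $\Phi$, so it is not constant on the $D$-dimensional subset $\mathbf{z}(Q'\cap\Psi)$. Hence some $j\in I_i$ with $a\in T_j$ has a factor that is not constant on $Q'\cap\Psi$. Then $j\in\Lambda$, and $T_j$ has no excluded literal by \eqref{Qprime}. Since $R_i$ is separated, $a$ is the only false literal of $T_j$. This gives $2r_i$ distinct generators, none of which is of the first kind.

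Since the sets $I_i$ are disjoint,
\begin{equation*}
\sum_{i=1}^N\big(\gamma_i(\mathbf{v}_i)+2r_i\big)\leq|\Lambda|\leq n_c+\sum_{i=1}^Nr_i+N-1.
\end{equation*}
Maximizing separately over each pair $(\mathbf{v}_i,R_i)$ proves the lemma. \hfill\qed
\end{pf}

\subsection{Number of Generators}

A small cover number requires long terms, and a long term is true at few vertices. The following lemma makes this precise.

\begin{lem}\label{Lem_Generators}
Let $s\geq1$ be an integer, with $s\leq S$ if $m_i\geq1$. Then
\begin{equation}\label{gen_bound}
|I_i|\geq2^s\big(p_i-(s-1)(\kappa_i-m_i)\big).
\end{equation}
\end{lem}
\begin{pf}
The subscript $i$ is omitted. For a set $U\subseteq[p]$, let $t_j$ be the number of literals of $T_j$ with index outside $U$. For $\mathbf{v}\in\mathcal{V}$, the values $t_j$ over a smallest cover sum to at least $p-|U|$. Therefore
\begin{equation*}
p-|U|\leq(s-1)\gamma(\mathbf{v})+\sum_{j:\,T_j\text{ true at }\mathbf{v}}\max\{t_j-s+1,0\}.
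\end{equation*}
For any random $\mathbf{v}\in\mathcal{V}$, taking expectations gives
\begin{equation}\label{average}
p-|U|\leq(s-1)\,\mathbb{E}\gamma(\mathbf{v})+\sum_{j\in I}\phi_j,\qquad
\phi_j=\Pr[T_j\text{ is true}]\max\{t_j-s+1,0\}.
\end{equation}

If $m=0$, take $U=\emptyset$ and $\mathbf{v}$ uniform on $\{-1,1\}^p$. Then $T_j$ is true with probability at most $2^{-t_j}$, so $\phi_j\leq2^{-s}$ by \eqref{basic}. Since $\gamma(\mathbf{v})\leq\kappa$, \eqref{average} gives \eqref{gen_bound}.

If $m\geq1$, the entries of $\mathbf{v}$ cannot be independent, so the distribution is adapted to the given terms. Set
\begin{equation*}
L=8S,\qquad\Delta=2^{S+3}L,\qquad\text{so that}\quad q=4\Delta L.
\end{equation*}
A term is \emph{short} if it has at most $L$ literals and \emph{long} otherwise. An index is \emph{heavy} if it occurs in at least $\Delta$ short terms. A term is \emph{exceptional} if it is long or contains a heavy index. Let $w$ be the number of exceptional terms. Counting occurrences shows that there are at most $Lw/\Delta$ heavy indices.

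\emph{Step 1: bound on the cover numbers.} Fix $\mathbf{v}\in\mathcal{V}$. For each term with at least two false literals at $\mathbf{v}$, join the indices of two such literals by an edge. At most $2w/\Delta$ indices meet $\Delta$ or more edges from exceptional terms. Discard the classes that contain such an index. Every index meets fewer than $\Delta$ edges from the other terms, because those terms are short and contain no heavy index. The graph induced on the remaining classes thus has maximum degree at most $2\Delta$.

Split each remaining class according to the sign of $\mathbf{v}$ into two parts, each of size $q/2\geq4\Delta$. By \textbf{Lemma~\ref{Lem_Haxell}}, an independent set $R$ consists of one index from each part. It is a swap set of order at least $m-2w/\Delta$. It is separated, since a term violating this property would have its edge inside $R$. The definition of $\kappa$ now gives
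\begin{equation}\label{gamma_bound}
\gamma(\mathbf{v})\leq\kappa-m+2w/\Delta,\quad\forall\mathbf{v}\in\mathcal{V}.
\end{equation}

\emph{Step 2: choice of $U$ and of the distribution.} Start with $U$ equal to the set of heavy indices. If at least half of a class is heavy, add the whole class to $U$. Otherwise, if the class has an odd number of heavy indices, add one more of its indices. This at most doubles $U$, so
\begin{equation}\label{U_bound}
|U|\leq2Lw/\Delta.
\end{equation}
For each class $C$, both $C\cap U$ and $C\setminus U$ have even size. The set $C\setminus U$ is either empty or has $\nu\geq q/2=2\Delta L$ elements. Each of these elements shares a short term with fewer than $\Delta L$ other indices. The graph on $C\setminus U$ that joins indices sharing no short term therefore has minimum degree at least $\nu-\Delta L\geq\nu/2$. By \textbf{Lemma~\ref{Lem_Dirac}}, it has a perfect matching. Pair the indices of $C\setminus U$ by this matching, and pair those of $C\cap U$ arbitrarily.

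Give each pair the signs $(1,-1)$ or $(-1,1)$, and give each index outside the classes the sign $1$ or $-1$. All choices are uniform and independent. The resulting vector $\mathbf{v}$ belongs to $\mathcal{V}$.

\emph{Step 3: bounds on $\phi_j$.} A term containing both literals of one index is never true and has $\phi_j=0$. Consider the other terms.

A short term contains no matched pair outside $U$, so it is true with probability at most $2^{-t_j}$. Hence $\phi_j\leq2^{-s}$ by \eqref{basic}. If it is also exceptional, it contains an index in $U$. The signs on $U$ are independent of those outside $U$, so the probability is at most $2^{-t_j-1}$ and $\phi_j\leq2^{-s-1}$.

A long term with $\ell>8S$ literals depends on at least $\ell/2$ independent choices. Using $\ell\leq2^{1+\ell/4}$ for $\ell\geq8$, together with $S\geq2$ and $s\leq S$,
\begin{equation*}
\phi_j\leq\ell\,2^{-\ell/2}\leq2^{1-\ell/4}\leq2^{1-2S}\leq2^{-s-1}.
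\end{equation*}
Altogether, $\sum_j\phi_j\leq2^{-s}|I|-2^{-s-1}w$.

Substituting this bound, \eqref{gamma_bound}, and \eqref{U_bound} into \eqref{average} gives
\begin{equation*}
p-(s-1)(\kappa-m)\leq2^{-s}|I|+w\left(\frac{2L+2(s-1)}{\Delta}-2^{-s-1}\right).
\end{equation*}
The fraction is at most $4L/\Delta=2^{-S-1}\leq2^{-s-1}$, which proves \eqref{gen_bound}. \hfill\qed
\end{pf}

\begin{pf*}{Proof of Theorem \ref{Thm_Lower}.}
With $s=1$, \textbf{Lemma~\ref{Lem_Generators}} gives $|I_i|\geq2p_i$. Hence $n_g\geq\sum_i|I_i|\geq2P$.

Now assume \eqref{cond_g}. If $m_i\geq1$, then
\begin{equation*}
|I_i|\leq n_g-2(P-p_i)\leq2^Sp_i/S,
\end{equation*}
and \eqref{gen_bound} with $s=S$ yields $\kappa_i-m_i\geq p_i/S>0$. If $m_i=0$, then $\kappa_i-m_i\geq1$ by definition. In both cases $k_i=\min\{p_i,\kappa_i-m_i\}$ belongs to $[p_i]$, and $s_i=\lfloor p_i/k_i\rfloor$ is an admissible value of $s$ in \textbf{Lemma~\ref{Lem_Generators}}.

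If $k_i=p_i$, then $|I_i|\geq2p_i=F(p_i,k_i)$. Otherwise $k_i=\kappa_i-m_i$, and \eqref{gen_bound} with $s=s_i$ gives $|I_i|\geq F(p_i,k_i)$ by the equality case of \textbf{Lemma~\ref{Lem_F}}. Summing over $i$ proves the first inequality in \eqref{lower}. The second follows from \textbf{Lemma~\ref{Lem_Constraints}}, since $\kappa_i\geq m_i+k_i$. \hfill\qed
\end{pf*}

\section{Trade-off Between Generators and Constraints}\label{Sec_Tradeoff}

This section combines the upper and lower bounds. Fix $N$ and the numbers $p_i$ and $m_i$. A pair of integers $(n_g,n_c)$ is called \emph{sufficient} if, in every dimension, the hull of any $N$ non-empty operands of these sizes has a CG-Rep with at most $n_g$ generators and at most $n_c$ constraints.

\begin{cor}\label{Cor_Frontier}
Suppose that all $m_i=0$ or, more generally, that \eqref{cond_m} and \eqref{cond_g} hold for some integer $S\geq2$. Then $(n_g,n_c)$ is sufficient if and only if \eqref{lower} holds for some $k_i\in[p_i]$.
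\end{cor}
\begin{pf}
\textbf{Theorem~\ref{Thm_Hull}} shows that \eqref{lower} is enough. For the converse, apply \textbf{Theorem~\ref{Thm_Lower}} to the operands \eqref{witness}, noting that \eqref{cond_g} remains valid when $n_g$ decreases. \hfill\qed
\end{pf}

\begin{cor}\label{Cor_Ends}
\emph{(a)} If $m_i\leq2^{-15}p_i$ for all $i$, then every sufficient pair has $n_g\geq2P$, and $(2P,n_c)$ is sufficient if and only if
\begin{equation*}
n_c\geq M+\sum_{i=1}^N\lceil p_i/2\rceil-N+1.
\end{equation*}
\emph{(b)} If all $m_i=0$, then every sufficient pair with $\nu=n_c+N-1\leq P$ has $n_g\geq\nu\,2^{P/\nu}$.
\end{cor}
\begin{pf}
For (a), take $S=2$, so that $q=2^{15}$ and \eqref{cond_g} holds for $n_g\leq2P$. \textbf{Theorem~\ref{Thm_Lower}} gives $n_g\geq2P$. By \textbf{Lemma~\ref{Lem_F}}, $\sum_iF(p_i,k_i)\leq2P$ if and only if $k_i\geq p_i/2$ for all $i$. The claim now follows from \textbf{Corollary~\ref{Cor_Frontier}}.

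For (b), increase the $k_i$ in \eqref{lower}, keeping $k_i\leq p_i$, until their sum is $\nu$. This does not increase $\sum_iF(p_i,k_i)$, which becomes a sum of $\nu$ powers of two whose exponents add up to $P$. Convexity of $t\mapsto2^t$ gives the bound. \hfill\qed
\end{pf}

For fixed $N$, part (b) shows that a general hull identity for zonotopes with a bounded number of constraints needs exponentially many generators. It also shows that an identity with polynomially many generators needs $\Omega(P/\log P)$ constraints.

\begin{exmp}
Table~\ref{Tab_Sizes} evaluates the size formulas for two operands of equal size. The first two rows have the operand sizes of the convex hull examples in \cite{Raghuraman2022}. In the rows with $m_i=0$, neither entry of a pair from \textbf{\emph{Theorem~\ref{Thm_Hull}}} can be lowered in the worst case without raising the other. The second row lies outside \eqref{cond_m}, so it gives upper bounds only.
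\end{exmp}

\begin{table}[ht]
\caption{Size $(n_g,n_c)$ of exact CG-Reps of the convex hull of two operands}
\label{Tab_Sizes}
\centering
\begin{tabular}{cc|cc|cc}
\hline
& & & Disjunctive, & \multicolumn{2}{c}{Theorem \ref{Thm_Hull}}\\
$p_i$ & $m_i$ & \cite{Raghuraman2022} & one weight eliminated & $k_i=\lceil p_i/2\rceil$ & $k_i=\lceil p_i/4\rceil$\\
\hline
3 & 0 & $(19,12)$ & $(13,6)$ & $(12,3)$ & $(16,1)$\\
4 & 1 & $(25,18)$ & $(17,10)$ & $(16,5)$ & $(32,3)$\\
20 & 0 & $(121,80)$ & $(81,40)$ & $(80,19)$ & $(160,9)$\\
100 & 0 & $(601,400)$ & $(401,200)$ & $(400,99)$ & $(800,49)$\\
\hline
\end{tabular}
\end{table}

\begin{rem}
Using fewer blocks increases $n_g-n_c$, and with it the degrees-of-freedom order $(n_g-n_c)/n$. If that order is the main concern, $k_i=p_i$ should be chosen. This choice still has $2P$ generators and gives $n_g-n_c=P-M+N-1$, which is the dimension of $J$. For $N=2$, it is the same value as in \cite{Raghuraman2022}.
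\end{rem}

\begin{rem}
A hybrid zonotope representation is \emph{sharp} if relaxing its binary factors gives the convex hull \cite{Glunt2025}. Since the relaxation is a CG-Rep, \textbf{\emph{Theorem~\ref{Thm_Lower}}} applies to every sharp representation of $Z_1^*\cup\dots\cup Z_N^*$, with $n_g$ counting both continuous and binary factors. Thus, when $P>2N$, no union identity with the $P+2N$ factors of the condensed union \cite{Robbins2026} can be sharp for all zonotope operands.
\end{rem}

\begin{rem}
The constant in \eqref{cond_m} has not been optimized, but some restriction on $m_i$ is necessary. If $m_i=p_i-1$ and the constraints are linearly independent, then each operand is a segment or a point. Their hull has a CG-Rep with $2N$ generators and one constraint, however large the $p_i$ are.
\end{rem}

\section{Conclusions and Future Work}\label{Sec_Conclusions}

Grouping the factors of each operand into blocks gives exact convex hull identities with an adjustable balance between generators and constraints. Blocks of size two use $2P$ generators and add at most half as many constraints as the disjunctive formulation. For zonotopes of unrestricted dimension, the block identities attain the entire worst-case trade-off. For constrained zonotopes, they do so within the range \eqref{cond_m} and \eqref{cond_g}. The trade-off outside this range and the trade-off in a fixed dimension are not determined here. The effect of the block size on solver time also remains to be measured.

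\end{document}
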